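# Peak Time-Windowed Risk Control of Nondegenerate Diffusions over Long Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to control a stochastic system so that its worst time window is as safe as possible. The cost is the largest mean or expected shortfall of any of $J$ outputs over any window of length $h$ in $[0,T]$, evaluated at tail probability $\epsilon$. The system is a uniformly elliptic reflected diffusion with controlled drift, and controllers may use the entire past. Let $\ell=\log(T/(h\epsilon))$. When $\ell\to\infty$ and $\ell/h\to0$, the optimal cost is $r^*+(\sigma_*+o(1))\sqrt{2\ell/h}$. The constant $r^*$ comes from stationary linear programs in occupation measures, and $\sigma_*^2$ is a max-min pairing of their dual and primal solutions. The formula holds for windowed means, for a single output, and otherwise when the optimal dual function is unique. It is attained by a controller with $2J$ memory variables. For a single output, memoryless feedback is asymptotically optimal, even on exponentially long horizons. For two outputs, an example shows that memory can be necessary.

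## 1 Introduction

A transmission line is damaged by a current that stays high for several minutes. An operator who redispatches generation must therefore protect every line during every such interval of the year. Miller, Schmid, Tacchi, Henrion, and Smith [1] proposed occupation-measure programs that estimate time-windowed risks of an uncontrolled process. They named the continuous-time control problem, with conditions for a vanishing relaxation gap, as the main question left open. This paper addresses that question for windows that are long compared with the mixing time of the system.

Consider a state $x_t$, an input $u_t$, and outputs $p_1(x,u),\dots,p_J(x,u)$, which we call *lines*. Line $j$ is assessed by a window risk $\rho_j$, such as the mean or the expected shortfall of its values within the window. The window's occupation measure, its risk, and the peak risk are

$$
\mu_s=\frac1h\int_{s-h}^s\delta_{(x_t,u_t)}\,dt,\qquad
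\rho(\mu)=\max_{j\le J}\rho_j\big((p_j)_\#\mu\big),\qquad
M=\max_{s\in[h,T]}\rho(\mu_s). \tag{1}
$$

Let $\mathcal R$ be the value-at-risk or the expected shortfall at tail probability $\epsilon\in(0,1/2]$.

**Problem 1.1.** Find a nonanticipative controller $u$ to infimize
$$P^*=\inf_u\ \mathcal R(M).$$

Here the worst window is selected separately on each trajectory. Problem 1.1 of [1] places the maximum over windows outside $\mathcal R$, and Corollary 4.5 covers that order as well.

The natural dynamic programming state for Problem 1.1 contains the last $h$ time units of the trajectory, and is infinite-dimensional. Nevertheless, under the conditions of Theorem 4.4,

$$
P^*=r^*+\big(\sigma_*+o(1)\big)\sqrt{\frac{2\ell}{h}},\qquad \ell=\log\frac{T}{h\epsilon}, \tag{2}
$$

as $\ell\to\infty$ and $\ell/h\to0$. We call the second term the *risk premium*. For windowed means, $r^*$ is the value of the usual average-cost linear program, and

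$$
\sigma_*^2=\max_{w\ \text{dual optimal}}\ \ \min_{\mu\ \text{primal optimal}}\ \int|g^\top\nabla w|^2\,d\mu ,
$$

where $g$ is the diffusion coefficient. A program that involves neither windows nor tail probabilities thus determines the smallest premium that any controller can achieve.

Without control, the size of the largest moving average is the subject of the laws of Shepp, Erdős–Rényi, and Csörgő–Révész [2, 3, 4]. Formula (2) is a controlled law of this type. Linear programs for the first term are classical [5, 6]. The expected shortfall of one accumulated cost can be minimized by adding that cost to the state [7], but a sliding sum has no such closed update.

The closest work on control is large-deviation control [8, 9, 10]. It relates the tail exponent of one additive functional on one interval to risk-sensitive control [11, 12]. The downside-risk theorems of [9, 10] rest on proving that the optimal growth rate is convex and differentiable in the risk parameter. Neither property is needed here. For memoryless channels, Hayashi [13] showed that adaptation does not improve the error exponents of discrimination.

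Several ingredients come from other areas. The controller updates multipliers by projected gradient steps [14], in the manner of approachability [15, 16] and virtual queues [17]. Pooling of constraints by a dual solution is familiar from heavy-traffic queueing [18]. A variance optimized over first-order optimizers also defines channel dispersion [19]. The single-line lower bound uses a betting scheme [20]. It derives a lower bound on a tail probability from a regret inequality, whereas [21] derives upper bounds.

For uniformly elliptic reflected diffusions, this paper contributes:

- The exact risk premium (2) over all controllers, for means on any number of lines, for one line, or under uniqueness of the dual function.
- A finite-dimensional controller that attains it, with a non-asymptotic guarantee covering all windows at once.
- For one line, the limiting value on exponentially long horizons and the asymptotic optimality of memoryless feedback. Under a non-saturation condition, the error is $h^{-1/2}$ up to a factor $\sqrt{\log(e+\ell)}$.
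- A two-line example in which memoryless feedback pays more than four times the optimal premium.

Section 2 collects preliminaries. Section 3 states the assumptions and the risk-sensitive equation. Section 4 poses the programs and gives the main theorem. Section 5 constructs the controller, and Section 6 proves the matching lower bound. Section 7 treats a single line. Section 8 gives examples, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Acronyms and Notation

We write LP for linear program, VaR for value-at-risk, and ES for expected shortfall. The pairing of a function and a measure is $\langle f,\mu\rangle=\int f\,d\mu$, and $p_\#\mu$ is a pushforward. Probability measures carry the weak topology. The probability simplex in $\mathbb R^J$ is $\Delta$, and $[z]_+=\max(z,0)$. Inside a time integral, functions are evaluated at $(x_t,u_t)$.

The letter $C$ denotes constants that may depend on the model and on parameters $B,c_0$ introduced below. They never depend on $h$, $T$, $\epsilon$, the controller, or the initial law.

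### 2.2 Risk Measures

For a real random variable $V$,
$$
\mathrm{VaR}_\epsilon(V)=\inf\{a:\mathbb P(V>a)\le\epsilon\},\qquad
\mathrm{ES}_\epsilon(V)=\min_{a}\ \big(a+\epsilon^{-1}\mathbb E[V-a]_+\big).
$$
Since $\mathrm{VaR}_\epsilon\le\mathrm{ES}_\epsilon$, we prove lower bounds for VaR and upper bounds for ES.

The window risks act on probability measures $\nu$ on $[0,1]$ and have the form
$$
\rho_j(\nu)=\min_{\phi\in\Phi_j}\langle\phi,\nu\rangle. \tag{3}
$$
The mean has $\Phi_j=\{\mathrm{id}\}$. For ES at level $\beta$, the set $\Phi_j$ is the closed convex hull of the functions $z\mapsto a+\beta^{-1}[z-a]_+$ with $a\in[0,1]$.

### 2.3 Controlled Diffusions and Occupation Measures

The state evolves in $X\subset\mathbb R^n$, with input in $U$, according to
$$
dx_t=b(x_t,u_t)\,dt+g(x_t)\,dW_t-gg^\top\mathbf n(x_t)\,dl_t . \tag{4}
$$
Here $\mathbf n$ is the outward normal and $l$ is the boundary local time. A *controller* is a weak solution of (4), with filtration $(\mathcal G_t)$ and a progressively measurable input $u$. It may be randomized, and the initial law is arbitrary. It is *memoryless* if $u_t=\kappa(x_t)$ for a Borel map $\kappa$.

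Let $\mathcal C$ be the set of $v\in C^2(X)$ with $\mathbf n^\top gg^\top\nabla v=0$ on $\partial X$. Define
$$
\mathcal Lv=b\cdot\nabla v+\tfrac12\operatorname{tr}(gg^\top\nabla^2v),\qquad \Gamma(v)=|g^\top\nabla v|^2 .
$$
For $v\in\mathcal C$, Itô's formula gives
$$
N^v_t:=v(x_t)-v(x_0)-\int_0^t\mathcal Lv\,dt'=\int_0^t\nabla v^\top g\,dW. \tag{5}
$$
The *stationary occupation measures* are the probability measures $\mu$ on $X\times U$ with $\langle\mathcal Lv,\mu\rangle=0$ for all $v\in\mathcal C$. They form a compact convex set $\mathcal S$.

For a bounded progressively measurable process $\alpha$, write
$$
Z_t=\int_0^t\alpha^\top dW-\tfrac12\int_0^t|\alpha|^2dt' .
$$
The *tilt by $\alpha$* is the probability measure $\mathbb Q=e^{Z_h}\mathbb P$. Under it, $\tilde W=W-\int\alpha\,dt$ is a Brownian motion on $[0,h]$.

### 2.4 Projected Gradient Steps

**Lemma 2.1** ([14]). Let $K$ be a closed convex set of diameter at most $D$ in a Hilbert space. Let $z_0\in K$ and $z_{k+1}=\mathrm{Proj}_K(z_k+\eta y_k)$, where $\|y_k\|\le G$. Then $\|z_{k+1}-z_k\|\le\eta G$. Over any $h$ consecutive indices, and for every $z\in K$,
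$$\sum_k\langle y_k,z-z_k\rangle\le \frac{D^2}{2\eta}+\frac{\eta G^2h}{2}.$$

*Proof.* Projection is nonexpansive. This gives the first claim, and also $\|z_{k+1}-z\|^2\le\|z_k-z\|^2-2\eta\langle y_k,z-z_k\rangle+\eta^2G^2$. Sum over $k$. ∎

## 3 Time-Windowed Control Setup

### 3.1 Assumptions

The following assumptions hold throughout.

- **A1.** $X$ is the closure of a bounded connected open set with smooth boundary, and $U$ is a compact metric space.
- **A2.** The matrix $g$ is smooth and invertible on $X$. The drift $b$ and the outputs $p_j:X\times U\to[0,1]$ are continuous, and Lipschitz in $x$ uniformly in $u$.
- **A3.** Each $\Phi_j$ is a nonempty, convex, uniformly closed set of functions on $[0,1]$, with a common bound on their absolute values and Lipschitz constants.
- **A4.** The times $1\le h\le T$ are integers.

After dividing all $\rho_j$ by one constant, we take the bound in A3 to be $1$. Put $\Phi=\prod_j\Phi_j$ and
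$$
f_{\lambda,\phi}=\sum_j\lambda_j\,\phi_j\circ p_j,\qquad \mathcal F=\{f_{\lambda,\phi}:\lambda\in\Delta,\ \phi\in\Phi\}.
$$
The sets $\Phi$ and $\mathcal F$ are compact in the supremum norm, and $|f|\le1$ for $f\in\mathcal F$. Consequently $\rho(\mu)=\min_{\phi}\max_\lambda\langle f_{\lambda,\phi},\mu\rangle$ is continuous in $\mu$.

### 3.2 Risk-Sensitive Equation

For $\theta\ge0$ and $f\in\mathcal F$, consider the equation
$$
\min_{u\in U}\,(\mathcal Lw+f)+\tfrac\theta2\Gamma(w)=m\quad\text{on }X. \tag{6}
$$

**Lemma 3.1.** Equation (6) has a unique solution $m=m(\theta,f)\in\mathbb R$, $w=w_{\theta,f}\in\mathcal C$ with $\int_Xw\,dx=0$. It has the following properties.

1. The number $m(\theta,f)$ lies in $[-1,1]$ and is nondecreasing in $\theta$.
2. For each $B>0$ there is $\tau$ such that $\|w_{\theta,f}\|_{C^1}\le\tau$ for $\theta\le B$. Solutions with parameters $(\theta,f)$ and $(\theta',f')$ in this range satisfy
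$$
|m-m'|+\|w-w'\|_{C^1}+\|\mathcal L(w-w')\|_\infty\le\tau\big(|\theta-\theta'|+\|f-f'\|_\infty\big). \tag{7}
$$
3. The value satisfies
$$
m(\theta,f)=\min_{\mu\in\mathcal S}\big\langle f+\tfrac\theta2\Gamma(w_{\theta,f}),\mu\big\rangle . \tag{8}
$$
4. If $w\in\mathcal C$ and $\mathcal Lw+f\ge m(0,f)$ on $X\times U$, then $w-w_{0,f}$ is constant.

*Proof.* See Appendix A. ∎

By continuity, a minimizer $\kappa_{\theta,f}(x)$ in (6) can be chosen jointly Borel in $(\theta,f,x)$.

The parameters will be allowed to change at integer times. Let $(\theta_k,f_k)\in[0,B]\times\mathcal F$ be $\mathcal G_k$-measurable, with solutions $(m_k,w_k)$. Set $\alpha_t=\theta_kg^\top\nabla w_k(x_t)$ on $[k,k+1)$. By (5) and (6), every controller satisfies
$$
Z_{k+1}-Z_k\le\theta_k\Big(\int_k^{k+1}f_k\,dt-m_k+w_k(x_{k+1})-w_k(x_k)\Big). \tag{9}
$$
Equality holds if $u_t=\kappa_{\theta_k,f_k}(x_t)$ on $[k,k+1)$. To justify (5) for the random function $w_k$, approximate its parameters by simple random variables and use (7).

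### 3.3 From One Window to All Windows

**Lemma 3.2.** Suppose that $\mathbb P(\rho(\mu_h)\ge a)\ge q$ for every controller and initial law. Then every controller satisfies $\mathbb P(M\ge a)\ge1-e^{-qT/(2h)}$. Moreover, $P^*\ge a$ if $q>1/2$ or $q\ge8e^{-\ell}$.

*Proof.* Conditioning a controller on an event of $\mathcal G_{ih}$ and shifting time by $ih$ gives another controller. Apply this to the $\lfloor T/h\rfloor\ge T/(2h)$ disjoint windows, conditioning each time on no earlier one having reached $a$. This gives $\mathbb P(M<a)\le(1-q)^{T/(2h)}$.

If $q\ge8e^{-\ell}$, then $\mathbb P(M\ge a)\ge1-e^{-4\epsilon}>\epsilon$. If $q>1/2$, the first window alone gives $\mathbb P(M\ge a)>\epsilon$. In both cases $\mathrm{VaR}_\epsilon(M)\ge a$. ∎

## 4 Time-Windowed Control Programs

### 4.1 Measure Program

Fix $\phi\in\Phi$. For windowed means there is only one choice.

**Problem 4.1.** Find a measure $\mu$ and a level $a$ to minimize
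$$
r(\phi)=\min\ a\quad\text{s.t.}\quad\mu\in\mathcal S,\qquad\langle\phi_j\circ p_j,\mu\rangle\le a\quad\forall j . \tag{10}
$$

Let $\mathcal S(\phi)$ be the set of optimal measures. Define
$$
r^*=\min_{\phi\in\Phi}r(\phi)=\min_{\mu\in\mathcal S}\rho(\mu),\qquad\Phi^*=\{\phi:r(\phi)=r^*\}.
$$

### 4.2 Function Program

**Problem 4.2.** Find weights $\lambda\in\Delta$, a function $w\in\mathcal C$, and a level $a$ to maximize
$$
\max\ a\quad\text{s.t.}\quad\mathcal Lw+f_{\lambda,\phi}\ge a\quad\text{on }X\times U. \tag{11}
$$

**Lemma 4.3.** Programs (10) and (11) both have the value $\max_\lambda m(0,f_{\lambda,\phi})$. Let $D(\phi)$ be the set of maximizing weights. Up to a constant in $w$, the solutions of (11) are the pairs $(\lambda,w_{0,f_{\lambda,\phi}})$ with $\lambda\in D(\phi)$.

*Proof.* The minimax theorem and (8) give $r(\phi)=\max_\lambda m(0,f_{\lambda,\phi})$. Integrating the constraint in (11) against $\mu\in\mathcal S$ gives $a\le m(0,f_{\lambda,\phi})$. The function $w_{0,f_{\lambda,\phi}}$ attains this level. By Lemma 3.1(4), it is the only one that does, up to a constant. ∎

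### 4.3 Optimal Peak Risk

The primal and dual solutions together define
$$
\sigma(\phi)^2=\max_{\lambda\in D(\phi)}\ \min_{\mu\in\mathcal S(\phi)}\big\langle\Gamma(w_{0,f_{\lambda,\phi}}),\mu\big\rangle,\qquad\sigma_*=\inf_{\phi\in\Phi^*}\sigma(\phi). \tag{12}
$$
The lower bound requires any one of the following conditions.

- **B1.** Every $\rho_j$ is the mean.
- **B2.** There is one line ($J=1$).
- **B3.** All solutions of (11), over all $\phi\in\Phi^*$, have the same $w$ up to a constant.

**Theorem 4.4.** Assume A1–A4, and let $\ell\to\infty$ with $\ell/h\to0$. With suitable parameters, the controller (13) below achieves
$$\mathcal R(M)\le r^*+(\sigma_*+o(1))\sqrt{2\ell/h}.$$
If B1, B2, or B3 holds, then no controller does better:
$$P^*=r^*+(\sigma_*+o(1))\sqrt{2\ell/h}.$$
Both statements are uniform in the initial law.

*Proof.* The upper bound is Proposition 5.2. If $\sigma_*>0$, the lower bound follows from Proposition 6.2 and Lemma 3.2, because $e^{-(1-\delta)\ell}\ge8e^{-\ell}$ for large $\ell$. If $\sigma_*=0$, Lemma 6.1 and Markov's inequality give $P^*\ge r^*-C/\sqrt h$, which suffices. ∎

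**Corollary 4.5.** Theorem 4.4 also holds for these objectives:

1. $\mathbb E[M]$, with $\ell=\log(T/h)$.
2. $\sup_{s\in[h,T]}\mathcal R(\rho(\mu_s))$, with $\ell=\log(1/\epsilon)$ and arbitrary $T$.

*Proof.* For the first objective, the upper bound follows from $\mathbb E[M]\le\mathrm{ES}_{1/2}(M)$. For $0<\sigma<\sigma_*$, Proposition 6.2 and Lemma 3.2 show that $M\ge r^*+\sigma\sqrt{2\ell/h}$ with probability tending to one. Lemma 6.1 gives $\mathbb E[r^*-M]_+\le C/\sqrt h$. Together these prove the lower bound.

For the second objective, the lower bound is the case $T=h$ of the theorem. The upper bound for $T=h$ holds for every initial law and every initial weight in (13). It therefore applies to each window with integer endpoints. Rounding $s$ down changes $\rho(\mu_s)$ by at most $2/h$. ∎

## 5 Time-Windowed Controller

### 5.1 Weight Dynamics

Fix $\theta\in(0,B]$, $\phi\in\Phi$, and $\lambda_0\in\Delta$. With $f_k=f_{\lambda_k,\phi}$, the controller is
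$$
\begin{aligned}
u_t&=\kappa_{\theta,f_k}(x_t)\quad\text{for } t\in[k,k+1),\\
\lambda_{k+1}&=\mathrm{Proj}_\Delta\big(\lambda_k+h^{-1/2}y_k\big),\qquad y_{k,j}=\int_k^{k+1}\phi_j\circ p_j\,dt .
\end{aligned} \tag{13}
$$
It moves weight toward lines that have recently been loaded, and applies the risk-sensitive feedback for the weighted cost. The closed loop exists by Girsanov's theorem. For $J=1$ the controller is memoryless.

### 5.2 Risk Bound

Write $\bar m(\theta,\phi)=\max_{\lambda\in\Delta}m(\theta,f_{\lambda,\phi})$.

**Proposition 5.1.** For all $h,T,\epsilon$, the controller (13) satisfies
$$
\mathrm{ES}_\epsilon(M)\le\bar m(\theta,\phi)+\frac{\ell+1}{\theta h}+\frac C{\sqrt h}, \tag{14}
$$
with $C$ independent of $\theta\in(0,B]$ and $\phi$.

*Proof.* Let $s$ be an integer, and let sums run over $s-h\le k<s$. Lemma 2.1 gives
$$
h\rho(\mu_s)\le\max_j\sum_ky_{k,j}\le\sum_k\int_k^{k+1}f_k\,dt+C\sqrt h .
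$$
By (7), $\|w_{k+1}-w_k\|_\infty\le C/\sqrt h$. The terms $w_k(x_{k+1})-w_k(x_k)$ therefore telescope to a sum of absolute value at most $C\sqrt h$. Equality in (9) now yields
$$
\rho(\mu_s)\le\bar m(\theta,\phi)+\frac{Z_s-Z_{s-h}}{\theta h}+\frac C{\sqrt h}. \tag{15}
$$
Noninteger values of $s$ add at most $2/h$.

All windows are controlled by one cumulative-sum statistic. Put $I_t=-\min_{t'\le t}Z_{t'}$ and $Y_t=e^{Z_t+I_t}$, so that $Z_s-Z_{s-h}\le\log Y_s$. Since $I$ increases only when $Y=1$, we have $dY=Y\alpha^\top dW+dI$. The process $\alpha$ is bounded by $A\theta$ for a constant $A$, so $Y$ is a submartingale. Its mean obeys
$$
\mathbb EY_T=1+\mathbb EI_T\le1+2A\theta\sqrt T+\tfrac12A^2\theta^2T\le\frac Th\,(1+A\theta\sqrt h)^2\le\frac Th\,e^{2A\theta\sqrt h}.
$$
Doob's inequality gives, for $y\ge0$,
$$
\mathbb P\Big(\max_{t\le T}\log Y_t\ge\ell+2A\theta\sqrt h+y\Big)\le\epsilon e^{-y}.
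$$
Hence $\mathrm{ES}_\epsilon(\max_t\log Y_t)\le\ell+2A\theta\sqrt h+1$. Substituting in (15) proves (14). ∎

**Proposition 5.2.** Let $\sigma>\sigma_*$, and choose $\phi\in\Phi^*$ with $\sigma(\phi)<\sigma$. If $\ell/h$ is small enough, the controller (13) with $\theta=\sqrt{2\ell/h}/\sigma$ satisfies
$$\mathrm{ES}_\epsilon(M)\le r^*+\sigma\sqrt{2\ell/h}+O(h^{-1/2}).$$

*Proof.* Let $\lambda^\theta$ attain $\bar m(\theta,\phi)$, and let $w^\theta$ be the corresponding solution of (6). Every $\mu\in\mathcal S(\phi)$ has $\langle f_{\lambda^\theta,\phi},\mu\rangle\le r^*$. By (8),
$$
\bar m(\theta,\phi)\le r^*+\frac\theta2\min_{\mu\in\mathcal S(\phi)}\langle\Gamma(w^\theta),\mu\rangle .
$$
Let $\theta\to0$. By (7), every limit point $\lambda$ of $\lambda^\theta$ belongs to $D(\phi)$, and $w^\theta\to w_{0,f_{\lambda,\phi}}$ in $C^1$ along the same subsequence. The minimum above thus has upper limit at most $\sigma(\phi)^2$. It follows that $\bar m(\theta,\phi)\le r^*+\theta\sigma^2/2$ for small $\theta$. Insert this in (14). ∎

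### 5.3 Computational Complexity

Programs (10) and (11) are posed in $(x,u)$, and equation (6) is posed in $x$. None has a time or window coordinate. The controller stores $J$ weights and $J$ running integrals, and updates the weights once per unit of time. For ES window risks, finding $r^*$ also requires a search over $J$ thresholds, which is generally nonconvex.

*Remark 1.* The pairing in (12) can be evaluated without derivatives. The constraint in (11) is tight on the support of an optimal $\mu$, and $\mathcal L(w^2)=2w\mathcal Lw+\Gamma(w)$. Therefore $\langle\Gamma(w),\mu\rangle=2\langle(f_{\lambda,\phi}-r^*)w,\mu\rangle$ for optimal solutions with $\phi\in\Phi^*$.

## 6 Lower Bound for Arbitrary Controllers

By (6) and the pathwise definition of $N$ in (5), every trajectory satisfies
$$
h\langle f,\mu_h\rangle\ge h\,m(0,f)+N_h^{w_{0,f}}-2\tau\qquad\forall f\in\mathcal F. \tag{16}
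$$
The relevant $f$ may depend on the trajectory, so the martingale terms must be bounded uniformly.

**Lemma 6.1.** Let $\mathbb Q$ be the tilt by a bounded $\alpha$, and put
$$\xi_f=N_h^{w_{0,f}}-\int_0^h\nabla w_{0,f}^\top g\,\alpha\,dt.$$
Then $\mathbb E_{\mathbb Q}\sup_{f\in\mathcal F}|\xi_f|\le C\sqrt h$, with $C$ independent of $\alpha$. Moreover, every controller satisfies $\mathbb E[r^*-\rho(\mu_h)]_+\le C/\sqrt h$.

*Proof.* By (7), $f\mapsto\xi_f$ is continuous on each trajectory. Since $\xi_f=\int_0^h\nabla w_{0,f}^\top g\,d\tilde W$, its increments are sub-Gaussian under $\mathbb Q$, with variance proxy $Ch\|f-f'\|_\infty^2$. Dudley's inequality [22, Ch. 13] bounds $\mathbb E_{\mathbb Q}\sup_f|\xi_f-\xi_{f_0}|$ by
$$C\sqrt h\int_0^2\sqrt{\log\mathsf N(z)}\,dz,$$
where $\mathsf N(z)$ is the covering number of $\mathcal F$ at radius $z$. The set $\mathcal F$ is parametrized by $\Delta$ and by $J$ bounded Lipschitz functions of one variable. Hence $\log\mathsf N(z)\le C/z$, and the integral converges. Also $\mathbb E_{\mathbb Q}|\xi_{f_0}|\le C\sqrt h$.

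For the second claim, choose $\phi$ attaining $\rho(\mu_h)$, and choose $\lambda\in D(\phi)$. Then $f=f_{\lambda,\phi}$ has $\langle f,\mu_h\rangle\le\rho(\mu_h)$ and $m(0,f)=r(\phi)\ge r^*$. Apply (16) and the first claim with $\alpha=0$. ∎

**Proposition 6.2.** Assume B1, B2, or B3, and let $0<\sigma<\sigma_*$. There is $\delta>0$ such that, for $\ell$ large enough and $\ell/h$ small enough, every controller satisfies
$$
\mathbb P\Big(\rho(\mu_h)\ge r^*+\sigma\sqrt{2\ell/h}\Big)\ge e^{-(1-\delta)\ell}. \tag{17}
$$

*Proof.* Case B2 is proved in Section 7.2. Under B1, let $w^*$ be a dual function attaining the maximum in (12). Under B3, let $w^*$ be the common dual function. Normalize it to have zero integral. Fix $\sigma_1\in(\sigma,\sigma_*)$ and a small $\delta>0$.

The idea is that a window with nearly optimal risk must have a nearly optimal occupation measure. This forces $N^{w^*}$ to accumulate variance, and a tilt turns that variance into an overload.

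*Step 1: nearly optimal windows.* We claim that there are $\delta'>0$ and a neighborhood $\mathcal N$ of $\mathcal S$ with the following property. If $\mu\in\mathcal N$ and $\rho(\mu)\le r^*+\delta'$, then

- (a) $\langle\Gamma(w^*),\mu\rangle>\sigma_1^2$;
- (b) some $f\in\mathcal F$ has $\langle f,\mu\rangle\le\rho(\mu)$, $\ m(0,f)\ge r^*$, and $\|w_{0,f}-w^*\|_{C^1}\le\delta$.

Otherwise there are measures $\mu^i\to\mu\in\mathcal S$, each violating (a) or (b), with $\limsup\rho(\mu^i)\le r^*$. Choose $\phi^i$ attaining $\rho(\mu^i)$ and $\lambda^i\in D(\phi^i)$. Pass to a subsequence with limits $\phi$ and $\lambda$.

Then $\max_j\langle\phi_j\circ p_j,\mu\rangle\le r^*$, so $\phi\in\Phi^*$ and $\mu\in\mathcal S(\phi)$. By the choice of $w^*$, we have $\langle\Gamma(w^*),\mu\rangle\ge\sigma_*^2$. Thus (a) holds for large $i$.

Under B1, the cost $f$ that defines $w^*$ always satisfies (b). Under B3, take $f=f_{\lambda^i,\phi^i}$. Estimate (7) gives $\lambda\in D(\phi)$, and hence $w_{0,f}\to w^*$ in $C^1$. Thus (b) also holds for large $i$, a contradiction.

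By compactness, we may shrink $\mathcal N$ to a set of the form $\{\mu:|\langle\mathcal Lv_i,\mu\rangle|\le\delta''\ \forall i\}$, with finitely many $v_i\in\mathcal C$ and $\delta''>0$.

*Step 2: the tilt.* Set
$$
\theta=\frac{\sqrt{2(1-2\delta)\ell/h}}{\sigma_1},\qquad t_1=\inf\Big\{t:\int_0^t\Gamma(w^*)\,dt'\ge\sigma_1^2h\Big\}.
$$
Let $\mathbb Q$ be the tilt by $\alpha_t=\theta\,g^\top\nabla w^*(x_t)\,\mathbf 1_{t<t_1}$. Then $\frac12\int_0^h|\alpha|^2dt\le(1-2\delta)\ell$, and
$$Z_h=\int_0^h\alpha^\top d\tilde W+\tfrac12\int_0^h|\alpha|^2dt.$$
By (5), we also have $\mathbb E_{\mathbb Q}|\langle\mathcal Lv_i,\mu_h\rangle|=O(\theta+h^{-1/2})$, which tends to zero. Apply Chebyshev's inequality, Markov's inequality, and Lemma 6.1. For a constant $C$ independent of $\delta$, the event
$$
E=\Big\{Z_h\le(1-2\delta)\ell+C\sqrt\ell,\quad\sup_f|\xi_f|\le C\sqrt h,\quad\mu_h\in\mathcal N\Big\}
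$$
eventually has $\mathbb Q(E)\ge1/2$, uniformly over controllers. For large $\ell$, it follows that
$$\mathbb P(E)=\mathbb E_{\mathbb Q}[e^{-Z_h}\mathbf 1_E]\ge e^{-(1-\delta)\ell}.$$

*Step 3: the risk on $E$.* If $\rho(\mu_h)>r^*+\delta'$, the event in (17) occurs, because $\ell/h$ is small. Otherwise Step 1 applies. Property (a) gives $t_1<h$. For the cost $f$ in (b),
$$
N_h^{w_{0,f}}=\xi_f+\theta\int_0^{t_1}\nabla w_{0,f}^\top gg^\top\nabla w^*\,dt\ge\theta h(\sigma_1^2-C\delta)-C\sqrt h .
$$
Inequality (16) now gives
$$\rho(\mu_h)\ge r^*+\theta(\sigma_1^2-C\delta)-C/\sqrt h.$$
Choose $\delta$ so that $\sqrt{1-2\delta}\,(\sigma_1-C\delta/\sigma_1)>\sigma$. For large $\ell$, the event in (17) again occurs. ∎

## 7 Single-Line Control

### 7.1 Exponentially Long Horizons

For $J=1$, the restriction $\ell/h\to0$ can be removed. Define
$$
m_*(\theta)=\min_{\phi\in\Phi}m(\theta,\phi\circ p_1),\qquad\gamma(c)=\inf_{\theta>0}\Big(m_*(\theta)+\frac c\theta\Big). \tag{18}
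$$
The function $m_*$ is nondecreasing and locally Lipschitz, with $m_*(0)=r^*$. The function $\gamma$ is concave and nondecreasing. For $c\le c_0$, choosing $\theta$ proportional to $\sqrt c$ gives
$$
r^*\le\gamma(c)\le r^*+C\sqrt c. \tag{19}
$$
In particular, $\gamma$ is continuous on $[0,\infty)$. Put $\omega=\log\big(e+\min\{\ell,h/\ell\}\big)$.

**Proposition 7.1.** Let $J=1$ and $B,c_0>0$. For all large $h$ and all $\ell\in[\log2,c_0h]$, every controller satisfies
$$
\mathbb P\Big(\rho(\mu_h)\ge\min\{\gamma(\ell/h),m_*(B)\}-C\sqrt{\omega/h}\Big)\ge\min\{0.56,\ 8e^{-\ell}\}.
$$

*Proof.* See Appendix B. ∎

**Theorem 7.2.** Assume A1–A4 and $J=1$.

1. If $h\to\infty$ and $\ell/h\to c\in[0,\infty)$, then $P^*\to\gamma(c)$. Memoryless controllers attain this limit.
2. Suppose that the non-saturation condition $\gamma(c_0)<m_*(B)$ holds for some $c_0,B>0$. Whenever $\ell\le c_0h$,
$$
\gamma(\ell/h)-C\sqrt{\omega/h}\ \le\ P^*\ \le\ \gamma(\ell/h)+C/\sqrt h .
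$$
The upper bound is achieved by the memoryless feedback $\kappa_{\theta,\phi\circ p_1}$, where $(\theta,\phi)$ solves (18) at $c=\ell/h$.

*Proof.* For large $h$, Proposition 7.1 and Lemma 3.2 give
$$P^*\ge\min\{\gamma(\ell/h),m_*(B)\}-C\sqrt{\omega/h}.$$
Bounded values of $h$ are covered by enlarging $C$. This proves the lower bound in part 2. For part 1, use $m_*(B)\ge\gamma(c)-c/B$, and let $h$ and then $B$ tend to infinity.

The upper bound in part 1 follows from (14) with a fixed, nearly optimal pair $(\theta,\phi)$. In part 2, let $c=\ell/h$. Non-saturation and monotonicity of $m_*$ show that (18) is attained at some $\theta\in(0,B]$. By (19), $c/\theta\le\gamma(c)-r^*\le C\sqrt c$. Thus $1/(\theta h)\le C/\sqrt{\ell h}$, and (14) gives the result. ∎

### 7.2 Proof of Proposition 6.2 for One Line

Fix $\sigma_1\in(\sigma,\sigma_*)$. By (8), there are $\phi^\theta\in\Phi$ and $\mu^\theta\in\mathcal S$ with
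$$
m_*(\theta)=\langle\phi^\theta\circ p_1,\mu^\theta\rangle+\tfrac\theta2\big\langle\Gamma(w_{\theta,\phi^\theta\circ p_1}),\mu^\theta\big\rangle .
$$
The first term is at least $r^*$, and it tends to $r^*$ as $\theta\to0$. Every limit point $(\phi,\mu)$ therefore has $\phi\in\Phi^*$ and $\mu\in\mathcal S(\phi)$. The second pairing then has lower limit at least $\sigma_*^2$. By monotonicity, there is $B>0$ such that
$$
m_*(\theta)\ge r^*+\tfrac12\sigma_1^2\min\{\theta,B\}\qquad\forall\theta\ge0. \tag{20}
$$
For small $c$, this implies $\min\{\gamma(c),m_*(B)\}\ge r^*+\sigma_1\sqrt{2c}$. Choose $\delta$ with $\sigma_1\sqrt{1-\delta}>\sigma$, and apply Proposition 7.1 with $(1-\delta)\ell$ in place of $\ell$. Since $\omega=o(\ell)$, inequality (17) follows. ∎

*Remark 2.* By (19) and (20), non-saturation holds for small $c_0$ whenever $\sigma_*>0$.

## 8 Examples

### 8.1 Two Lines with a Weak Actuator

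Let $x_t$ be reflected Brownian motion on $[0,\pi]$, and let $U=[-\bar u,\bar u]$ with $\bar u\le1/8$. The input transfers load between two lines,
$$
p_{1,2}=\tfrac12+\tfrac18\cos2x\pm\big(\tfrac14\cos x+u\big),
$$
and both window risks are means. Every $\mu\in\mathcal S$ has uniform $x$-marginal. Hence $m(0,f_{\lambda,\phi})=\frac12-\bar u|\lambda_1-\lambda_2|$ and $r^*=\frac12$. The dual functions are
$$
w=\tfrac1{16}\cos2x+\tfrac12(\lambda_1-\lambda_2)\cos x .
$$
If $\bar u=0$, all weights are optimal and $\sigma_*^2=17/128$. If $\bar u>0$, only equal weights are optimal and $\sigma_*^2=1/128$. Any fixed positive control authority therefore divides the asymptotic premium by $\sqrt{17}$.

A weak actuator needs memory to obtain this gain. Let $u=\kappa(x)$ be any Borel feedback, possibly depending on $(h,T,\epsilon)$. One closed-loop output $p$ has spatial mean $\bar p\ge1/2$. Define $w$ by $w'(x)=-2\int_0^x(p-\bar p)$, so that $\mathcal Lw+p=\bar p$ almost everywhere. The feedback contributes at most $\pi\bar u$ to $|w'|$. The root mean square of $w'$ is thus at least $\sqrt{17/128}-\pi\bar u$.

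The functions $w''$ are bounded uniformly in $\kappa$. Consequently (5) remains valid, and $\langle(w')^2,\mu\rangle$ is uniformly close to its spatial mean when $\mu$ is near $\mathcal S$. Steps 2 and 3 of Proposition 6.2 then apply to this one line and this one function $w$, uniformly in $\kappa$. For $\bar u=1/400$,
$$\sqrt{17/128}-\pi\bar u>4/\sqrt{128}.$$
The best memoryless controller therefore pays more than four times the optimal asymptotic premium.

### 8.2 Order of the Single-Line Error

Take $\bar u=0$ and keep only the line $p_1$. Let $T=h$ and $\mathcal R=\mathrm{VaR}_{1/2}$. The martingale central limit theorem gives $P^*=\frac12+o(h^{-1/2})$. On the other hand, (20) gives $\gamma(\ell/h)\ge\frac12+\sigma_1\sqrt{(2\log2)/h}$ for some $\sigma_1>0$ and all large $h$. The power $h^{-1/2}$ in Theorem 7.2 cannot be improved.

## 9 Conclusion

For nondegenerate diffusions with $1\ll\ell\ll h$, and under any of B1–B3, stationary occupation-measure programs determine both the optimal load and the optimal risk premium of the worst window. A controller that adapts one weight per line attains both. For a single line, memoryless feedback remains asymptotically optimal on exponentially long horizons.

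The upper bound (14) holds for every window and horizon, but two cases with several lines lack a matching lower bound. One is $\ell$ proportional to $h$. The other is nonlinear window risks with several optimal dual functions. Short windows and degenerate noise are also not settled here.

## Appendix A. Proof of Lemma 3.1

### A.1 Linear Estimates

For a measurable vector field $\beta$ with $|\beta|\le K$, let
$$\mathcal A_\beta v=\tfrac12\operatorname{tr}(gg^\top\nabla^2v)+\beta\cdot\nabla v.$$
Fix $q>n$, and let $v\in W^{2,q}(X)$ satisfy the boundary condition of $\mathcal C$. We use two standard facts about oblique derivative problems [23, Ch. 3].

- **E1.** $\|v\|_{W^{2,q}}\le C_K(\|\mathcal A_\beta v\|_\infty+\|v\|_\infty)$. If $\mathcal A_0v$ is Hölder continuous, then $v\in C^2(X)$.
- **E2** (strong maximum principle and Hopf's lemma). If $\mathcal A_\beta v\ge0$, then $v$ is constant. If $v\ge0$, $\mathcal A_\beta v\le K'v$ for a constant $K'$, and $v$ vanishes somewhere in $X$, then $v\equiv0$.

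They imply a third fact.

- **E3.** If $\mathcal A_\beta v=a+e$, where $a$ is constant and $\int v\,dx=0$, then $|a|\le\|e\|_\infty$ and $\|v\|_{C^1}\le C_K\|e\|_\infty$.

Indeed, $|a|>\|e\|_\infty$ would give $\mathcal A_\beta v$ a strict sign, contradicting E2. By E1, it remains to bound $\|v\|_\infty$. Suppose that $\|v_i\|_\infty=1$ and $\|e_i\|_\infty\to0$. Along a subsequence, $v_i\to v$ weakly in $W^{2,q}$ and strongly in $C^1$, while $\beta_i\to\beta$ in the weak-star topology. Then $\mathcal A_\beta v=0$. By E2, $v$ is a constant with zero integral and unit norm, which is impossible.

### A.2 Existence and Bounds

Under A1–A2, Theorem 2.1 of [11] states the following. Let $R\ge0$ be a continuous running cost that is Lipschitz in $x$ uniformly in $u$. Then there are $\Lambda\in\mathbb R$ and $\psi\in\mathcal C$ with $\psi\ge0$, $\max\psi=1$, and $\min_u(\mathcal L\psi+R\psi)=\Lambda\psi$.

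For $0<\theta\le B$, apply this with $R=\theta(1+f)$. Let $\kappa$ be a Borel minimizer, and write $b_\kappa=b(\cdot,\kappa)$ and $f_\kappa=f(\cdot,\kappa)$. By E2, $\psi>0$. The function $w=\theta^{-1}\log\psi$, minus its spatial mean, solves (6) with $m=\Lambda/\theta-1$. It satisfies
$$
\mathcal A_\beta w=m-f_\kappa,\qquad\beta=b_\kappa+\tfrac\theta2gg^\top\nabla w . \tag{21}
$$
Thus $|m|\le1$ by E3.

It follows that $|\mathcal A_{b_\kappa}\psi|\le2B\psi$, so E1 bounds $\psi$ uniformly in $W^{2,q}$. Its minimum is also uniformly positive. Otherwise the compactness argument above would produce a limit violating the second part of E2. Hence $\theta\nabla w=\nabla\psi/\psi$ is uniformly bounded. Applying E3 to (21) now gives $\|w\|_{C^1}\le C$.

### A.3 Dependence on Parameters

The function $z\mapsto\min_u(b\cdot z+f)$ is Lipschitz. Replacing $f$ by $f'$ changes it by at most $\|f-f'\|_\infty$. Subtracting two instances of (6) therefore gives
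$$
\mathcal A_\beta(w-w')=m-m'-\tfrac{\theta-\theta'}2\Gamma(w')+e,\qquad|\beta|\le C,\quad|e|\le\|f-f'\|_\infty . \tag{22}
$$
Fact E3 bounds the first two terms of (7), and (22) then bounds the third. The same subtraction proves uniqueness. If $f=f'$, $\theta>\theta'$, and $m<m'$, the right side of (22) is strictly negative, contradicting E2. This proves monotonicity.

By (7) and E1, the solutions converge in $W^{2,q}$ as $\theta\downarrow0$. The limit solves (6) with $\theta=0$ and inherits the estimates. Its gradient is Hölder continuous, so the equation and E1 place it in $\mathcal C$.

To prove (8), first integrate $\mathcal Lw+f+\frac\theta2\Gamma(w)\ge m$ against $\mu\in\mathcal S$. For the converse, run the feedback $\kappa$ and take a weak limit point of $t^{-1}\mathbb E\int_0^t\delta_{(x,u)}\,dt'$ as $t\to\infty$. By (5), this limit belongs to $\mathcal S$. It is supported on the closed set where the inequality is an equality.

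Finally, a function $w$ as in part 4 satisfies $\mathcal A_{b_\kappa}(w-w_{0,f})\ge0$, where $\kappa$ is a minimizer for $\theta=0$. By E2, the difference is constant. ∎

## Appendix B. Proof of Proposition 7.1

A tilt with fixed parameters may fail here, because the controller can react to it. We let both $\phi$ and $\theta$ respond to the trajectory. Set
$$
\eta=\sqrt{\omega/h},\qquad c=\ell/h,\qquad c'=[\ell-\sqrt\ell-3]_+/h,\qquad a=\min\{\gamma(c'),m_*(B)\}.
$$
Then $|a|\le1$ and $\eta\ge h^{-1/2}$. Also $\eta\to0$ uniformly in $\ell$, since $\omega\le\log(e+\sqrt h)$. Let $A=\tau(5+3B)$, and take $h$ large enough that $\eta\le1/6$ and $A\eta\le1$. In particular, $\tau\eta\le1/2$.

### B.1 Adaptive Tilt

Give functions on $[0,1]$ the Hilbert norm $\|\phi\|^2=\phi(0)^2+\int_0^1(\phi')^2$. Then $\|\phi\|_\infty\le\sqrt2\|\phi\|$, and $\Phi$ is closed, bounded, and convex. Let $y_k$ represent the functional $\phi\mapsto\int_k^{k+1}\phi\circ p_1\,dt$, so that $\|y_k\|\le\sqrt2$.

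Starting from any $\phi_0\in\Phi$, put $\phi_{k+1}=\mathrm{Proj}_\Phi(\phi_k-\eta y_k)$ and $f_k=\phi_k\circ p_1$. Lemma 2.1 gives
$$
\|f_{k+1}-f_k\|_\infty\le2\eta,\qquad\sum_{k<h}\int_k^{k+1}f_k\,dt\le h\rho(\mu_h)+C\eta h. \tag{23}
$$

The strength $\theta_k$ is the stake of a gambler who bets that the cost stays below $a$. The gambler starts with capital $V_0=\sqrt\ell/10$. With $\vartheta(V)=\min\{\eta V,B\}$, define
$$
\theta_k=\vartheta(V_k),\qquad d_k=\int_k^{k+1}f_k\,dt-a+A\eta,\qquad V_{k+1}=V_k-\theta_kd_k .
$$
Since $|d_k|\le3$, the capital stays positive and $|\theta_{k+1}-\theta_k|\le3\eta\theta_k$. By (7) and (23),
$$
\|\theta_{k+1}w_{k+1}-\theta_kw_k\|_\infty\le3\tau\eta\theta_k+\theta_k\tau(3B\eta+2\eta)=A\eta\theta_k .
$$
The definition of $a$ gives $\theta_km_k\ge\theta_ka-c'\,\mathbf 1_{\theta_k<B}$.

Let $n_i$ count the indices $k\in[i,h)$ with $\theta_k<B$. Sum (9) from $i$ to $h-1$. The term $A\eta$ in $d_k$ absorbs the changes in $\theta_kw_k$, and we obtain
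$$
Z_h-Z_i\le V_i-V_h+c'n_i+\tau(\theta_i+\theta_h)\le2V_i-\tfrac12V_h+c'n_i . \tag{24}
$$
In particular, $Z_h\le2V_0+c'h$ almost surely.

### B.2 An Event of Sufficient Probability

Let $\mathbb Q=e^{Z_h}\mathbb P$, and define
$$
E=\{Z_h\ge-3\}\cap\{Z_h-Z_i\ge-3-\log h\ \text{ for } i=0,\dots,h-1\}.
$$
Because $\mathbb E_{\mathbb Q}e^{Z_i-Z_h}=1$, Markov's inequality gives $\mathbb Q(E)\ge1-2e^{-3}>0.9$. Therefore
$$\mathbb P(E)\ge0.9\exp\big(-c'h-\sqrt\ell/5\big).$$
If $c'>0$, this is at least $0.9e^{3-\ell}>8e^{-\ell}$. If $c'=0$, then $\sqrt\ell<2.31$, and it exceeds $0.56$.

### B.3 Risk on This Event

We first bound the final capital on $E$. Inequality (24) with $i=0$ gives $V_h\le4V_0+2c'h+6\le C\ell$.

For a second bound, let $i\le h$ be the smallest index with $n_i=0$. Either $i=0$ or $V_{i-1}<B/\eta$, so $V_i\le\max\{V_0,2B/\eta\}\le C\sqrt h$. By (24),
$$V_h\le4V_i+6+2\log h\le C\sqrt h.$$
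The two bounds give $V_h/V_0\le C\sqrt{\min\{\ell,h/\ell\}}$.

Now put $\Psi(V)=\int_{V_0}^VdV'/\vartheta(V')$. On $E$,
$$
\Psi(V_h)\le\eta^{-1}[\log(V_h/V_0)]_++V_h/B\le C\omega/\eta+C\sqrt h\le C\eta h .
$$
Between $V_k$ and $V_{k+1}$ we have $|\vartheta-\theta_k|\le3\eta\theta_k\le\theta_k/2$, and hence $|\theta_k/\vartheta-1|\le6\eta$. The mean value theorem gives
$$\Psi(V_{k+1})-\Psi(V_k)\ge-d_k-18\eta.$$
Summing shows that $\sum_{k<h}d_k\ge-C\eta h$. By (23), it follows that $\rho(\mu_h)\ge a-C\eta$ on $E$.

Finally, concavity of $\gamma$ and (19) give
$$
\gamma(c)-\gamma(c')\le\frac{c-c'}c\,\big(\gamma(c)-r^*\big)\le\frac{\sqrt\ell+3}{\ell}\cdot C\sqrt{\frac\ell h}\le\frac C{\sqrt h}.
$$
Thus $a\ge\min\{\gamma(\ell/h),m_*(B)\}-C\eta$, which completes the proof. ∎
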